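\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{thmA}{Theorem A}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\lin}{\mathcal{L}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\tri}{\mathfrak{t}}
\newcommand{\dev}{\mathscr{D}}
\newcommand{\J}{\mathsf{J}}

\title[Inverting the restricted path characteristic function]{Restricted Path Characteristic Function Determines the Law Without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

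\begin{document}

\begin{abstract}
Li, Lyu, Ni and Tao showed that a tensor with non-zero radius of convergence (ROC) can be recovered from its generating function on real tridiagonal skew-symmetric matrices. They deduced that the path characteristic function restricted to these matrices separates those laws of time-augmented paths whose expected signatures have infinite ROC. We remove this assumption. For every random time-augmented geometric rough path on a fixed interval, we give a formula that recovers all $m$-point distributions from tridiagonal matrices of size $2m+1$. No moment of the path needs to exist. The formula extends to random lifetimes with finite $m^{\rm th}$ moment, and in that generality the size $2m+1$ is optimal. For H\"older exponents above $1/3$, we also determine the joint law of the path and its area. Finally, the size $n+1$ used by Li--Lyu--Ni--Tao for tensors of degree $n$ is lowered to $n+1-2\lfloor n/8\rfloor$ in dimension two, and shown to be optimal for infinitely many $n$ in every higher dimension.
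\end{abstract}
\maketitle

\section{Introduction}

The classical characteristic function determines every probability measure on $\R^d$, however heavy its tails. Chevyrev--Lyons \cite{cl} proved the same for random signatures, using the expected development into unitary groups. This object is now known as the \emph{path characteristic function} (PCF) \cite{pcf}. Since full unitary developments are costly to compute, one would like to know how few of them are needed.

Li--Lyu--Ni--Tao \cite{llnt} proposed to keep only the matrices in
\[
\tri(k):=\left\{A\in\R^{k\times k}:\ A^\top=-A,\ A_{ij}=0\text{ unless }|i-j|=1\right\}.
\]
Given a linear map $M$ from $\R^d$ to matrices, write $\widetilde M$ for its multiplicative extension to tensors. The \emph{generating function} of $X\in\prod_{n\ge0}(\R^d)^{\otimes n}$ is $M\mapsto\widetilde M(X)$. The ROC of $X$ is that of $\sum_n\|\pi_nX\|\lambda^n$, where $\pi_n$ is the projection onto level $n$. Their main theorem is the following.

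\begin{thmA}[{\cite[Theorem~1.9]{llnt}}]
If $X$ has non-zero ROC, then every coordinate of $\pi_nX$ is given by an explicit $n^{\rm th}$ derivative, at $M=0$, of its generating function on $\lin(\R^d;\tri(n+1))$.
\end{thmA}

It follows that the restricted PCF separates laws on time-augmented paths of finite $p$-variation, $p<2$, \emph{provided that their expected signatures exist and have infinite ROC} \cite[Proposition~5.6]{llnt}. The proviso is needed there because Theorem~A recovers moments, and the moments must then determine the law. The Stone--Weierstrass argument of \cite{cl} needs no moments, but it is not available: the tensor product of two tridiagonal representations is in general not tridiagonal.

The moment problem itself has since seen progress. Zhao \cite[Corollary~19.2]{zhao} shows that an expected signature with positive ROC determines the law of the signature. Hager--Pelizzari \cite[Theorem~1.5]{hp} show that the partially symmetrised expected signature separates time-augmented processes whose one-dimensional marginals are moment-determinate. These results require moments of all orders, and no argument through the expected signature can cover all laws. Indeed, the path $(t,tZ)$ has no expected signature if $Z$ is Cauchy, and it shares its expected signature with other laws if $Z$ is log-normal. The moment-free characterisations known to us use other features: all unitary or all orthogonal developments (\cite{cl}, \cite[Proposition~5.5]{llnt}), or a normalised signature \cite{co}.

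In this paper we keep the tridiagonal matrices and strengthen the results of \cite{llnt} as follows.
\begin{enumerate}
\item For time-augmented processes we give an inversion formula that needs neither a non-zero ROC nor an expected signature. It returns the finite-dimensional distributions.
\item We deduce that the restricted PCF determines the law with no moment assumption on the path. We also treat rough paths and random lifetimes.
\item We show that the matrix size in our formula is optimal, and we decide in which dimensions the size in Theorem~A can be lowered for all large $n$.
\end{enumerate}

\subsection{Time-augmented paths and their development}

Fix $d\ge1$ and $p\ge1$. Let $\Omega_p$ be the set of pairs $(\tau,\mathbf x)$, where $\tau\in(0,\infty)$ is the \emph{lifetime} and $\mathbf x$ is a weakly geometric $p$-rough path over $\R^d$ on $[0,\tau]$, started at the identity \cite{fv}. The underlying path $x:[0,\tau]\to\R^d$ is called the \emph{trace}. For $p<2$ there is nothing besides the trace, which is then any continuous path of finite $p$-variation with $x_0=0$.

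A \emph{law} is a probability measure on $\Omega_p$, with the $\sigma$-algebra generated by $\tau$ and the maps $\mathbf x_{t\wedge\tau}$, $t\geq 0$. It has \emph{horizon $T$} if $\tau=T$ almost surely. The setting of \cite[\S5.2]{llnt} is that of a fixed horizon and $p<2$.

Let $e_0,\ldots,e_d$ be the standard basis of $\R^{1+d}$, with $e_0$ the time direction, and let $e_0^*,\ldots,e_d^*$ be the dual basis. Denote by $S_{s,t}$ the signature over $[s,t]$ of the time augmentation of $\mathbf x$. For $M\in\lin(\R^{1+d};\so(k))$, the \emph{development} and the PCF of a law $\mu$ are
\[
\dev_{s,t}(M):=\widetilde M(S_{s,t}),\qquad \Phi_\mu(M):=\E_\mu\left[\dev_{0,\tau}(M)\right].
\]
The development is an orthogonal matrix, so $\Phi_\mu$ always exists.

\subsection{Restricted path characteristic function}

The \emph{restricted PCF} of $\mu$ is the restriction of $\Phi_\mu$ to maps with values in some $\tri(k)$. Such a map is specified by the linear forms on its superdiagonal. With $E_{ij}$ the elementary matrices, we write
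\begin{equation}\label{eq:J}
\J(a_1,\ldots,a_{k-1})(v):=\sum_{j=1}^{k-1}a_j(v)\left(E_{j,j+1}-E_{j+1,j}\right)\in\tri(k).
\end{equation}
The \emph{$m$-point distributions} of $\mu$ are the measures
\[
A\longmapsto\mu\big(\tau>t_m,\ (x_{t_1},\ldots,x_{t_m})\in A\big),\qquad 0<t_1<\cdots<t_m.
\]

\begin{question}\label{q}
Can the $m$-point distributions be computed from the restricted PCF when nothing is known about the integrability of the path?
\end{question}

\subsection{Main Theorem}

The answer is affirmative.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and $m\ge1$. Let $\mu$ be any law on $\Omega_p$ with a fixed horizon or, more generally, with $\E_\mu[\tau^m]<\infty$. Its $m$-point distributions are obtained from the restriction of $\Phi_\mu$ to $\lin(\R^{1+d};\tri(2m+1))$ as follows.

(i) For $\omega,\theta\in\R^m$ and $\xi=(\xi_1,\ldots,\xi_m)\in(\R^d)^m$, put $a_j(u,y):=\omega_ju+\xi_j\cdot y$ on $\R\times\R^d$, and
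\[
M_{\omega,\xi,\theta}:=\J\left(a_1,\,\theta_1e_0^*,\,a_2,\,\theta_2e_0^*,\,\ldots,\,a_m,\,\theta_me_0^*\right).
\]

(ii) The following derivative of the $(1,2m+1)$-entry exists:
\[
G_\mu(\omega,\xi):=\frac{\p^m}{\p\theta_1\cdots\p\theta_m}\,\Phi_\mu\left(M_{\omega,\xi,\theta}\right)_{1,2m+1}\bigg|_{\theta=0}.
\]

(iii) Let $0=t_0<t_1<\cdots<t_m$ with $\mu(\tau=t_m)=0$, and put $s_j:=t_j-t_{j-1}$. Then
\begin{equation}\label{eq:main}
\E_\mu\left[e^{\ii\sum_{j=1}^m\xi_j\cdot(x_{t_j}-x_{t_{j-1}})}\,\mathbf 1_{\{\tau>t_m\}}\right]
=\left(\frac{\ii}{\pi}\right)^{m}\lim_{\e\downarrow0}\int_{\R^m}e^{-\ii\omega\cdot s-\e|\omega|^2}\,G_\mu(\omega,\xi)\,\dd\omega .
\end{equation}
At the remaining values of $t_m$, the left-hand side is given by right-continuity in $t_m$.
\end{theorem}

Theorem~A differentiates every matrix entry at zero, and each derivative in a spatial direction costs one moment of the path. We differentiate only every second entry, and those entries see nothing but time. The entries that see the path stay in bounded form, as sines of increments. The frequencies $\omega_j$ then serve to locate the times $t_j$.

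The next theorem gives the resulting characterisation of laws. Its second part needs a further argument, because the area of a rough path is not a function of its trace.

\begin{theorem}\label{thm:law}
Let $\mu$ and $\nu$ be laws on $\Omega_p$ with the same restricted PCF.
\begin{enumerate}
\item Suppose that $\mu$ has a fixed horizon or, more generally, that $\E_\mu[\tau^m]<\infty$ for all $m$. Then $(\tau,x)$ has the same distribution under $\mu$ and $\nu$. In particular, $\mu=\nu$ if $p<2$.
\item Let $2\le p<3$ and $\alpha\in(\frac13,\frac12]$. If $\mu$ and $\nu$ have horizon $T$ and are carried by $\alpha$-H\"older rough paths, then $\mu=\nu$.
\end{enumerate}
No integrability of the path, of its $p$-variation, or of its H\"older norm is assumed.
\end{theorem}

Thus the hypothesis on the expected signatures can be deleted from \cite[Proposition~5.6]{llnt}, and the distance RPCFD introduced there separates all laws on the path space considered there (Corollary~\ref{cor:dist}). Part (1) also applies to time-augmented Brownian motion stopped on leaving a bounded domain.

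Time augmentation is essential to our proofs, whereas Theorem~A does not use it. We do not know whether tridiagonal matrices determine the law of an arbitrary random signature with no time coordinate, nor whether part (2) holds for $\alpha\le\frac13$.

\subsection{Size of the matrices}

The size in Theorem~\ref{thm:main} cannot be lowered, even if one gives up sparsity. If one insists on a fixed horizon, it is within one of the best possible.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$. There are two laws on piecewise linear paths, with bounded lifetime and speed, whose PCFs agree on $\lin(\R^{1+d};\so(2m))$ but whose $m$-point distributions differ. The same holds for laws of any given horizon, with $\so(2m-1)$ in place of $\so(2m)$.
\end{theorem}

For Theorem~A itself, the answer depends on the dimension. No time coordinate is involved here.

\begin{theorem}\label{thm:tensor}
\hfill
\begin{enumerate}
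\item Let $d=2$ and let $X$ have non-zero ROC. Then $\pi_nX$ is a linear function of the $n^{\rm th}$ derivatives at $0$ of its generating function on $\lin(\R^2;\tri(k))$, where $k=n+1-2\lfloor n/8\rfloor$.
\item Let $d\ge3$ and let $n$ be a power of $2$. Then there is a non-zero $X\in(\R^d)^{\otimes n}$ whose generating function vanishes on $\lin(\R^d;\tri(n))$.
\end{enumerate}
\end{theorem}

We do not claim that the size in (1) is optimal.

\subsection{Organisation}

\S\ref{sec:not} collects notation and standard facts. In \S\ref{sec:der} we compute derivatives of the development in the time direction. Theorem~\ref{thm:main} is proved in \S\ref{sec:main}, Theorem~\ref{thm:law} in \S\ref{sec:law}, and Theorems~\ref{thm:sharp} and~\ref{thm:tensor} in \S\ref{sec:size}.

\section{Notations and preliminaries}\label{sec:not}

\subsection{Words and norms}

For a word $W=(w_1,\ldots,w_n)$, the coefficient of $e_{w_1}\otimes\cdots\otimes e_{w_n}$ in a tensor $X$ is $X^W$. Tensors carry the $\ell_1$-norm and matrices the Euclidean operator norm. The space-time increment is $z_{s,t}:=(t-s,x_t-x_s)$. We put
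\[
\Delta_m(\tau):=\{(t_1,\ldots,t_m):0<t_1<\cdots<t_m<\tau\},
\]
and in integrals over this simplex we set $t_0:=0$ and $t_{m+1}:=\tau$.

\subsection{Rough paths}

We use two standard facts; see \cite[Chapters~8--10]{fv} and \cite[Theorem~2.2.1]{lyons}.

\begin{enumerate}
\item[(R1)] The signature $S_{s,t}$ has infinite ROC. Its coordinates and developments are continuous in $(s,t)$ and measurable on $\Omega_p$. For each $(\tau,\mathbf x)$ there are Lipschitz paths on $[0,\tau]$ such that each signature coordinate and each development of their time augmentations converges to that of $\mathbf x$, uniformly in $(s,t)$.
\item[(R2)] If $\mathbf x$ is $\alpha$-H\"older with $\alpha\in(\frac13,\frac12]$, there is $K<\infty$, depending on the path, such that $\|\pi_nS_{s,t}\|\le(K|t-s|^\alpha)^n$ for all $n\ge1$ and all $s\le t$.
\end{enumerate}

For a Lipschitz path, $Y_t=\dev_{s,t}(M)$ solves $\dot Y_t=Y_tM(1,\dot x_t)$ with $Y_s=I$. By (R1), the usual identities for this equation pass to $\Omega_p$. Thus $\dev_{s,t}(M)$ is orthogonal, $\dev_{s,u}(M)\dev_{u,t}(M)=\dev_{s,t}(M)$, and
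\begin{equation}\label{eq:kron}
\dev_{s,t}(M)\otimes\dev_{s,t}(N)=\dev_{s,t}(M\otimes I+I\otimes N).
\end{equation}
If the values of $M$ commute, then $\dev_{s,t}(M)=\exp M(z_{s,t})$.

\subsection{Corner functions}

For $M$ with values in $\tri(k)$, we call
\[
c_{s,t}(M):=\dev_{s,t}(M)_{1,k}\in[-1,1]
\]
a \emph{corner function}. For $k=1$ it is the constant $1$. For a linear form $a$, computing the matrix exponentials gives
\begin{equation}\label{eq:corner}
c_{s,t}(\J(a))=\sin a(z_{s,t}),\qquad c_{s,t}(\J(a,a))=\tfrac12\left(1-\cos\big(\sqrt2\,a(z_{s,t})\big)\right).
\end{equation}

\section{Derivatives of the development in the time direction}\label{sec:der}

Take maps $M_j\in\lin(\R^{1+d};\tri(k_j))$ for $0\le j\le m$. Put $k:=k_0+\cdots+k_m$. For $1\le j\le m$, put $n_j:=k_0+\cdots+k_{j-1}$ and $L_j:=E_{n_j,n_j+1}-E_{n_j+1,n_j}$. We place the $M_j$ along the diagonal and link consecutive blocks through the time coordinate:
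\begin{equation}\label{eq:chain}
M_{(\theta)}(v):=M_0(v)\oplus\cdots\oplus M_m(v)+e_0^*(v)\sum_{j=1}^m\theta_jL_j,\qquad\theta\in\R^m .
\end{equation}
This map takes values in $\tri(k)$.

\begin{lemma}\label{lem:split}
If $\E_\mu[\tau^m]<\infty$, then $\theta\mapsto\Phi_\mu(M_{(\theta)})$ is of class $C^m$, and
\begin{equation}\label{eq:split}
\frac{\p^m}{\p\theta_1\cdots\p\theta_m}\Phi_\mu\left(M_{(\theta)}\right)_{1,k}\bigg|_{\theta=0}
=\E_\mu\int_{\Delta_m(\tau)}\prod_{j=0}^mc_{t_j,t_{j+1}}(M_j)\,\dd t .
\end{equation}
If $\mu$ has horizon $T$, the function is smooth, and its partial derivatives of order $r$ are bounded by $T^r$.
\end{lemma}

\begin{proof}
Let $M\in\lin(\R^{1+d};\so(k))$, $B\in\so(k)$, and $M':=M+e_0^*(\cdot)B$. For a Lipschitz path, the derivative of $u\mapsto\dev_{s,u}(M)\dev_{u,t}(M')$ is $-\dev_{s,u}(M)B\dev_{u,t}(M')$. Hence
\[
\dev_{s,t}(M')=\dev_{s,t}(M)+\int_s^t\dev_{s,u}(M)\,B\,\dev_{u,t}(M')\,\dd u,
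\]
and by (R1) this holds on all of $\Omega_p$. All developments have norm $1$, so iteration gives the Dyson series
\begin{equation}\label{eq:dyson}
\dev_{0,\tau}(M')=\sum_{r\ge0}\int_{\Delta_r(\tau)}\dev_{0,t_1}(M)\,B\,\dev_{t_1,t_2}(M)\,B\cdots B\,\dev_{t_r,\tau}(M)\,\dd t .
\end{equation}
Its $r^{\rm th}$ term has norm at most $(\tau\|B\|)^r/r!$, whatever the path.

Apply \eqref{eq:dyson} with $M=M_{(\theta)}$ and $B=\sum_jh_jL_j$. This is the Taylor series in $h$ of $\dev_{0,\tau}(M_{(\theta+h)})$. A partial derivative of order $r$ at $\theta$ is therefore a sum of $r!$ integrals over $\Delta_r(\tau)$ of matrices of norm at most $1$, and is bounded by $\tau^r$. Dominated convergence gives the regularity statements and allows us to differentiate under the expectation.

Write $D_{s,t}:=\dev_{s,t}(M_{(0)})=\bigoplus_j\dev_{s,t}(M_j)$. At $\theta=0$ we obtain
\[
\frac{\p^m\dev_{0,\tau}(M_{(\theta)})}{\p\theta_1\cdots\p\theta_m}\bigg|_{\theta=0}
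=\sum_{\sigma}\int_{\Delta_m(\tau)}D_{0,t_1}L_{\sigma(1)}D_{t_1,t_2}\cdots L_{\sigma(m)}D_{t_m,\tau}\,\dd t,
\]
where $\sigma$ runs over the permutations of $\{1,\ldots,m\}$. The matrices $D_{s,t}$ preserve the blocks, and $L_j$ only connects blocks $j-1$ and $j$. To contribute to the $(1,k)$-entry, a product must pass from block $0$ to block $m$ in $m$ moves. So $\sigma$ is the identity, and each $L_j$ acts through its entry $+1$ at $(n_j,n_j+1)$. Each block is then entered at its first index and left at its last, which gives \eqref{eq:split}.
\end{proof}

\begin{remark}
The last paragraph is a block version of the staircase argument of \cite[\S4]{llnt}, in which the blocks have size one and the links carry arbitrary letters. Reading simplex integrals from the corner of a block matrix exponential goes back to Van Loan \cite{vl}. Polynomial analogues of the right-hand side of \eqref{eq:split} appear in \cite{hp}. What matters here is that the integrand is bounded.
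\end{remark}

\section{Determination of marginals from the development}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We proceed in three steps.

\smallskip\noindent
{\bf Step 1.} The map $M_{\omega,\xi,\theta}$ has the form \eqref{eq:chain}, with the blocks $\J(a_1),\ldots,\J(a_m)$ followed by one block of size one. By Lemma~\ref{lem:split} and \eqref{eq:corner}, the derivative in (ii) exists, and
\begin{equation}\label{eq:G}
G_\mu(\omega,\xi)=\E_\mu\int_{\Delta_m(\tau)}\prod_{j=1}^m\sin\Big(\omega_j(t_j-t_{j-1})+\xi_j\cdot(x_{t_j}-x_{t_{j-1}})\Big)\,\dd t .
\end{equation}

\smallskip\noindent
{\bf Step 2.} For $s\in(0,\infty)^m$ put $t_j=s_1+\cdots+s_j$, and let $\varphi(s;\xi)$ be the left-hand side of \eqref{eq:main}. Then $|\varphi(s;\xi)|\le\mu(\tau>t_m)$. So $\varphi(\cdot\,;\xi)$ is bounded, and its $L^1$-norm is at most $\E_\mu[\tau^m]/m!$.

Fix $\xi$, and define $g$ on each of the $2^m$ open orthants of $\R^m$ by
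\[
g(\kappa_1s_1,\ldots,\kappa_ms_m):=\kappa_1\cdots\kappa_m\,\varphi(s;\kappa_1\xi_1,\ldots,\kappa_m\xi_m),\qquad\kappa\in\{\pm1\}^m,\ s\in(0,\infty)^m .
\]
Then $g\in L^1\cap L^\infty$, and $g=\varphi(\cdot\,;\xi)$ on the positive orthant. Substitute $\sin u=\frac1{2\ii}\sum_{\kappa=\pm1}\kappa e^{\ii\kappa u}$ in \eqref{eq:G}, and change variables from $t$ to $s$. Fubini's theorem gives
\begin{equation}\label{eq:ft}
(2\ii)^mG_\mu(\omega,\xi)=\int_{\R^m}e^{\ii\omega\cdot r}g(r)\,\dd r .
\end{equation}
Because time increments are positive, the $2^m$ terms of the product of sines occupy different orthants and do not interfere.

\smallskip\noindent
{\bf Step 3.} By \eqref{eq:ft} and Fubini's theorem,
\[
\left(\frac{\ii}{\pi}\right)^m\int_{\R^m}e^{-\ii\omega\cdot s-\e|\omega|^2}G_\mu(\omega,\xi)\,\dd\omega
=\frac1{(4\pi\e)^{m/2}}\int_{\R^m}e^{-|r-s|^2/(4\e)}g(r)\,\dd r .
\]
As $\e\downarrow0$, this tends to $g(s)$ at every point where $g$ is continuous. The trace is continuous, so by dominated convergence $\varphi(\cdot\,;\xi)$ is continuous at $s$ whenever $\mu(\tau=t_m)=0$. This proves \eqref{eq:main}. Likewise $\varphi$ is right-continuous in $s_m$ everywhere, and $\tau$ has at most countably many atoms. Finally, $\varphi(s;\cdot)$ is the Fourier transform of the $m$-point distribution at $(t_1,\ldots,t_m)$, up to an invertible linear change of variables.
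\end{proof}

\section{Determination of measures on path spaces}\label{sec:law}

\subsection{The law of the trace}

\begin{proof}[Proof of Theorem~\ref{thm:law}(1)]
The first row of $\Phi_\mu(\J(\omega e_0^*))$ is $(\E_\mu\cos\omega\tau,\ \E_\mu\sin\omega\tau)$. Hence $\tau$ has the same distribution under $\mu$ and $\nu$, and Theorem~\ref{thm:main} applies to both, for every $m$. So they agree on all the sets $\{\tau>t_m,\ (x_{t_1},\ldots,x_{t_m})\in A\}$.

These sets form a $\pi$-system. The $\sigma$-algebra they generate makes $\tau$ measurable. It also makes $x_{t\wedge\tau}$ measurable for $t>0$, since this is the limit of $x_q$ as rational $q$ increases to $t\wedge\tau$. The $\pi$--$\lambda$ theorem concludes the proof.
\end{proof}

\begin{remark}
A Radon measure for the $p$-variation norm, as considered in \cite{llnt}, is determined by its finite-dimensional distributions. Indeed, it is carried by countably many compact sets, on which the $p$-variation and uniform topologies coincide.

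For $p\ge2$, part (1) gives $\mu=\nu$ whenever $\mathbf x$ is almost surely the same measurable function of $(\tau,x)$ under both laws. An example of such a function is the limit of the lifts of dyadic linear interpolations, used for fractional Brownian motion with Hurst parameter above $\frac14$ \cite{cq}.
\end{remark}

Given probability measures $\mathcal M_k$ on $\lin(\R^{1+d};\tri(k))$, \cite[Definition~6.1]{llnt} sets
\[
{\rm RPCFD}^2(\mu,\nu):=\sup_{k\ge1}\E_{M\sim\mathcal M_k}\|\Phi_\mu(M)-\Phi_\nu(M)\|_{\rm HS}^2 .
\]

\begin{corollary}\label{cor:dist}
Let $\mu$, $\nu$, and $\mu_1,\mu_2,\ldots$ be arbitrary laws of horizon $T$.
\begin{enumerate}
\item If $p<2$ and every $\mathcal M_k$ has full support, then ${\rm RPCFD}(\mu,\nu)=0$ if and only if $\mu=\nu$.
\item Let $p\ge1$. Suppose that the restricted PCFs of $\mu_n$ converge pointwise to that of $\mu$, and that the distributions of the trace under $\mu_n$ are tight in $C([0,T];\R^d)$. Then these distributions converge weakly to that of the trace under $\mu$.
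\end{enumerate}
\end{corollary}

\begin{proof}
PCFs are continuous in $M$ by dominated convergence, so (1) follows from Theorem~\ref{thm:law}(1).

In (2), the uniform derivative bounds of Lemma~\ref{lem:split} and the Arzel\`a--Ascoli theorem give $G_{\mu_n}\to G_\mu$ pointwise, for every $m$. The right-hand side of \eqref{eq:G} is the expectation of a bounded continuous function on $C([0,T];\R^d)$. For any weak limit point, it therefore equals $G_\mu$. Steps 2 and 3 of \S\ref{sec:main} apply to all continuous processes, and they identify the limit point.
\end{proof}

\subsection{The law of the rough path}

We shall compute the full PCF from the restricted one, by inserting a second-order Euler scheme (\emph{cf.} \cite[Chapter~10]{fv}) into Lemma~\ref{lem:split}. Since no moments are available, the scheme has to be bounded uniformly over \emph{all} paths. We achieve this by making each step nearly orthogonal.

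\begin{proof}[Proof of Theorem~\ref{thm:law}(2)]
There are five steps.

\smallskip\noindent
{\bf Step 1.} Regard corner functions as bounded functions of $(\mathbf x,s,t)$, and let $\mathcal C$ be the uniform closure of their real linear span. By \eqref{eq:corner}, $\mathcal C$ contains all real trigonometric polynomials in $z_{s,t}$. Hence it contains every continuous function of $z_{s,t}$ that is periodic in each coordinate.

For a square matrix $U$ with entries in $\mathcal C$, set
\[
Q_m(U):=\frac{m!}{T^m}\int_{\Delta_m(T)}U_{t_0,t_1}U_{t_1,t_2}\cdots U_{t_m,t_{m+1}}\,\dd t .
\]
Lemma~\ref{lem:split}, multilinearity and uniform approximation give
\begin{equation}\label{eq:Q}
\E_\mu[Q_m(U)]=\E_\nu[Q_m(U)]\qquad\text{for all such $U$ and all }m\ge1 .
\end{equation}

\smallskip\noindent
{\bf Step 2.} Fix $N\in\lin(\R^{1+d};\so(k))$, with $k$ arbitrary, and write $N_i:=N(e_i)$. Choose $\beta\in(\frac1{3\alpha},1)$, put $\eta:=\alpha\beta-\frac13>0$, and choose an integer $R\ge2$ with $\eta(R+1)\ge2$. As the Vandermonde matrix is invertible, there are real numbers $b_1,\ldots,b_R$ with
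\begin{equation}\label{eq:rich}
\sum_{l=1}^Rb_l\,l^n=\delta_{n,2}\qquad(1\le n\le R).
\end{equation}
These are the weights of a Richardson extrapolation. Let $\chi:\R\to[-1,1]$ be continuous and periodic, with $\chi(u)=u$ on $[-1,1]$. We apply it to vectors coordinatewise.

Given $m$, put $\lambda:=m^{1/3}$ and define
\begin{gather*}
Z_{s,t}:=N\big(\lambda^{-1}\chi(\lambda z_{s,t})\big),\qquad
\psi^{ij}_{s,t}:=\lambda^{-2}\sum_{l=1}^Rb_l\,c_{s,t}\big(\J(l\lambda e_i^*,l\lambda e_j^*)\big),\\
B_{s,t}:=\frac12\sum_{i,j=1}^d[N_i,N_j]\,\psi^{ij}_{s,t},\qquad
U^{(m)}_{s,t}:=\exp(Z_{s,t})+B_{s,t}.
\end{gather*}
The entries of $U^{(m)}$ lie in $\mathcal C$. Both $Z$ and $B$ are skew-symmetric. They satisfy $\|Z\|\le C\lambda^{-1}$ and $\|B\|\le C\lambda^{-2}$, with $C$ independent of $m$, $s$, $t$ and the path. Now
\[
U^{(m)}=e^Z(I+B)+(I-e^Z)B,\qquad\|I+B\|^2=1+\|B\|^2,\qquad\|I-e^Z\|\le\|Z\| .
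\]
So, with another such constant $C'$,
\begin{equation}\label{eq:stable}
\big\|U^{(m)}_{s,t}\big\|\le1+C'\lambda^{-3}=1+C'/m .
\end{equation}
Every product of at most $m+1$ such factors thus has norm at most $e^{2C'}$.

\smallskip\noindent
{\bf Step 3.} Fix an $\alpha$-H\"older rough path. In this step and the next, the constants in $O(\cdot)$ and the meaning of ``$m$ large'' may depend on it. Let $h:=t-s\le m^{-\beta}$, so that $\lambda h^\alpha\le m^{-\eta}$. We claim that, for $m$ large,
\begin{equation}\label{eq:local}
U^{(m)}_{s,t}=\dev_{s,t}(N)+O\left(h^{3\alpha}+m^{-2}\right).
\end{equation}

First, all coordinates of $\lambda z_{s,t}$ lie in $[-1,1]$, so $Z_{s,t}=N(z_{s,t})$. Put $A:=N(0,x_t-x_s)$. Since $1+\alpha\ge3\alpha$,
\[
\exp(Z_{s,t})=I+N(z_{s,t})+\tfrac12A^2+O(h^{3\alpha}).
\]
By (R2), the levels $n\ge3$ of the signature contribute $O(h^{3\alpha})$ to $\dev_{s,t}(N)$. The coordinates of level two that involve time are $O(h^{1+\alpha})$. For $i,j\geq 1$ we have $S^{ij}_{s,t}+S^{ji}_{s,t}=(x^i_t-x^i_s)(x^j_t-x^j_s)$. Therefore
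\[
\dev_{s,t}(N)=I+N(z_{s,t})+\tfrac12A^2+\frac12\sum_{i,j=1}^d[N_i,N_j]\,S^{ij}_{s,t}+O(h^{3\alpha}).
\]

It remains to compare $\psi^{ij}$ with $S^{ij}$. Expanding the $(1,3)$-entry by levels gives
\[
c_{s,t}\big(\J(ue_i^*,ue_j^*)\big)=\sum_{n\ge2}u^nP_n,\qquad P_2=S^{ij}_{s,t},\qquad|P_n|\le(2Kh^\alpha)^n .
\]
By \eqref{eq:rich}, the terms with $3\le n\le R$ cancel in $\psi^{ij}$. Hence, for $m$ large,
\[
\big|\psi^{ij}_{s,t}-S^{ij}_{s,t}\big|\le\sum_{l=1}^R|b_l|\sum_{n>R}\left(2KRm^{-\eta}\right)^n=O(m^{-2}).
\]
This proves \eqref{eq:local}.

\smallskip\noindent
{\bf Step 4.} Suppose that $t\in\Delta_m(T)$ has mesh at most $m^{-\beta}$. By telescoping, \eqref{eq:stable} and \eqref{eq:local},
\begin{align*}
\big\|U^{(m)}_{t_0,t_1}\cdots U^{(m)}_{t_m,t_{m+1}}-\dev_{0,T}(N)\big\|
&\le e^{2C'}\sum_{j=0}^m\big\|U^{(m)}_{t_j,t_{j+1}}-\dev_{t_j,t_{j+1}}(N)\big\|\\
&=O\left(m^{-\beta(3\alpha-1)}+m^{-1}\right).
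\end{align*}
The other points of $\Delta_m(T)$ have normalised volume at most $(m+1)(1-m^{-\beta}/T)^m$, which tends to $0$ since $\beta<1$. On them the product is still bounded by $e^{2C'}$.

So $Q_m(U^{(m)})\to\dev_{0,T}(N)$ for every $\alpha$-H\"older rough path, while $\|Q_m(U^{(m)})\|\le e^{2C'}$ for all paths. Bounded convergence in \eqref{eq:Q} gives $\Phi_\mu(N)=\Phi_\nu(N)$.

\smallskip\noindent
{\bf Step 5.} We conclude along the lines of \cite[\S4]{cl}. By \eqref{eq:kron}, the entries of the matrices $\dev_{0,T}(N)$, for all $k$ and $N$, form a family of bounded functions closed under products. By the functional monotone class theorem, $\mu$ and $\nu$ agree on the $\sigma$-algebra $\mathcal F$ that they generate. Each signature coordinate is $\mathcal F$-measurable, because
\[
S^W_{0,T}=\lim_{u\to0}u^{-n}c_{0,T}\big(\J(ue^*_{w_1},\ldots,ue^*_{w_n})\big).
\]
Appending $r+1$ time letters to $W$ gives
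\[
S^{W0\cdots0}_{0,T}=\int_0^T\frac{(T-t)^r}{r!}\,S^W_{0,t}\,\dd t .
\]
By the Weierstrass theorem, $\int_0^Tf(t)S^W_{0,t}\,\dd t$ is thus $\mathcal F$-measurable for every continuous $f$. Taking an approximate identity for $f$, we see that each $S^W_{0,t}$ is $\mathcal F$-measurable. Hence so is each $\mathbf x_t$, and $\mu=\nu$.
\end{proof}

\section{Determination of the matrix size}\label{sec:size}

\subsection{Marginals}

We construct signed measures annihilated by all small developments from a polynomial that vanishes on tuples of eigenvalues. The device is familiar from Formanek's construction of central polynomials \cite{formanek}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The paths below move along $e_1$ only, so we may take $d=1$.

\smallskip\noindent
{\bf Step 1.} For $s=(s_0,\ldots,s_m)\in(0,\infty)^{m+1}$, let $x^s$ be the path that rests for the durations $s_0,\ldots,s_m$ in turn, and between consecutive rests rises at unit speed for unit time. Its lifetime is $m+\sum_js_j$.

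Given $M$ with values in $\so(k)$, write $M(e_0)=\sum_\lambda\ii\lambda\Pi_\lambda$ for the spectral decomposition, and put $F:=\exp M(e_0+e_1)$. The development of $x^s$ is
\[
\sum_{\lambda_0,\ldots,\lambda_m}e^{\ii(\lambda_0s_0+\cdots+\lambda_ms_m)}\,\Pi_{\lambda_0}F\,\Pi_{\lambda_1}F\cdots F\,\Pi_{\lambda_m}.
\]

Suppose that $s_0,\ldots,s_{m-1}$ lie in $I:=(1,1+\frac1{2m})$. The $j^{\rm th}$ rise starts at $u_j=j-1+s_0+\cdots+s_{j-1}\in(2j-1,2j)$, so $x^s_{2j}=3j-1-u_j$. Thus the lifetime exceeds $2m$, and $(x^s_2,x^s_4,\ldots,x^s_{2m})$ is an injective affine function of $(s_0,\ldots,s_{m-1})$.

It is therefore enough to find a compactly supported finite signed measure $\rho$ on $I^m\times(0,\infty)$ such that:
\begin{enumerate}
\item[(a)] $\widehat\rho(\lambda):=\int e^{\ii\lambda\cdot s}\rho(\dd s)$ vanishes whenever $\ii\lambda_0,\ldots,\ii\lambda_m$ are eigenvalues of a single matrix in $\so(k)$, repetitions allowed;
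\item[(b)] the marginal of $\rho$ in $(s_0,\ldots,s_{m-1})$ is non-zero.
\end{enumerate}
Indeed, (a) gives $\widehat\rho(0)=0$, so the positive and negative parts of $\rho$ have equal mass. Normalise them and push them forward by $s\mapsto x^s$. The two resulting laws have the same PCF on $\lin(\R^{2};\so(k))$ by (a), and different $m$-point distributions by (b).

\smallskip\noindent
{\bf Step 2.} Let $k=2m$. Take a non-zero $\phi\ge0$ in $C_c^\infty(I^{m+1})$, and set
\[
P(\lambda):=\prod_{0\le a<b\le m}(\lambda_a^2-\lambda_b^2),\qquad\rho:=P(\p)\phi\,\dd s .
\]
Since $P$ is homogeneous, $\widehat\rho$ is a non-zero multiple of $P\widehat\phi$. The eigenvalues of a matrix in $\so(2m)$ have at most $m$ distinct squares, which gives (a). The Fourier transform of the marginal in (b) is $\widehat\rho(\lambda_0,\ldots,\lambda_{m-1},0)$. It does not vanish identically, since $P(\lambda_0,\ldots,\lambda_{m-1},0)$ is a non-zero polynomial and $\widehat\phi(0)>0$.

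\smallskip\noindent
{\bf Step 3.} Let $k=2m-1$. Now let $P$ be the product of the forms $\lambda_a+\lambda_b-\lambda_{a'}-\lambda_{b'}$ over all $(a,b)\ne(a',b')$ with $0\le a\le b\le m$ and $0\le a'\le b'\le m$. Then
\[
P(\lambda)=P_0(\lambda_0-\lambda_m,\ldots,\lambda_{m-1}-\lambda_m)
\]
for a non-zero homogeneous polynomial $P_0$. Take a non-zero $\phi\ge0$ in $C_c^\infty(I^m)$. Let $\rho$ be the measure on the hyperplane $\sum_js_j=2m$ whose marginal in $(s_0,\ldots,s_{m-1})$ has density $P_0(\p)\phi$. On its support $s_m>m-\frac12>0$. Condition (b) holds, and $\widehat\rho$ vanishes wherever $P$ does.

Let $\ii\lambda_0,\ldots,\ii\lambda_m$ be eigenvalues of a matrix in $\so(2m-1)$. If $\lambda_a=\lambda_b$ for some $a\ne b$, the factor $2\lambda_a-2\lambda_b$ vanishes. Otherwise the $\lambda_j$ are $m+1$ distinct numbers with at most $m-1$ distinct non-zero moduli. They then contain two opposite pairs, or one opposite pair and $0$. In either case $\lambda_a+\lambda_b=0$ has two solutions with $a\le b$, so $P(\lambda)=0$. This proves (a).

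All these paths have lifetime $3m$. A linear change of time, which only rescales $M(e_0)$, gives any other horizon.
\end{proof}

\subsection{Tensors}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
(1) The Taylor term of degree $n$ of the generating function is $\widetilde M(\pi_nX)$. So we may assume that $X\in(\R^2)^{\otimes n}$, and we view $X$ as an $n$-linear function of linear forms.

Let $M=\J(a_1,\ldots,a_r)$. Consider the walks of length $n$ from $1$ to $r+1$ on the path graph whose $j^{\rm th}$ edge joins $j$ and $j+1$. Each makes $(n-r)/2$ backward steps. So, up to a common sign, $\widetilde M(X)_{1,r+1}$ is the sum of $X(a_{j_1},\ldots,a_{j_n})$ over the edge sequences $(j_1,\ldots,j_n)$ of these walks.

For a \emph{pattern} $q=(q_1,\ldots,q_r)$ of odd positive integers with sum $n$, let $F_q(X)$ be the part of this sum coming from the walks that cross each edge $j$ exactly $q_j$ times. It is the component of degree $q_j$ in each $a_j$. It can be read from the generating function at any size $k\ge r+1$, by padding with zeros.

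We claim that for $n=7$ the patterns with at most five entries determine $X$. Suppose that $F_q(X)=0$ for all of them. The patterns with one entry $3$ and four entries $1$ give
\begin{equation}\label{eq:cube}
X(\ldots,a,a,a,\ldots)=0
\end{equation}
at any three consecutive positions. If a word $W$ has three consecutive non-decreasing letters, then polarising \eqref{eq:cube} shows that $X^W$ is a linear combination, possibly empty, of coordinates at lexicographically larger words. The only other words of length $7$ are $1212121$, $2121212$, $2212121$ and $2121211$. So the solutions of \eqref{eq:cube} form a space of dimension at most $4$.

With $\epsilon:=e_1\otimes e_2-e_2\otimes e_1$, this space contains the tensors
\[
X=\epsilon^{\otimes3}\otimes v+v'\otimes\epsilon^{\otimes3},\qquad v,v'\in\R^2,
\]
which are the dimer states of Majumdar--Ghosh \cite{mg}. For these,
\begin{align*}
F_{(3,3,1)}(X)&=X(a,a,a,b,b,b,c)+X(a,b,b,a,a,b,c)=-\epsilon(a,b)^3c(v),\\
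F_{(1,3,3)}(X)&=X(c,a,a,a,b,b,b)+X(c,a,b,b,a,a,b)=-\epsilon(a,b)^3c(v').
\end{align*}
In particular $(v,v')\mapsto X$ is injective, so these tensors are all the solutions of \eqref{eq:cube}. The vanishing of the last two expressions forces $v=v'=0$, which proves the claim.

An edge crossed only once splits a walk into two independent parts. Hence, if $q$ ends with a $1$, the functionals attached to a concatenation $(q,q')$ are the tensor products of those attached to $q$ and to $q'$. Appending a $1$ to the patterns of the claim, we obtain patterns with at most six entries whose functionals span the dual of $(\R^2)^{\otimes8}$. Concatenate $\lfloor n/8\rfloor$ of these, and complete with ones. The resulting functionals span the dual of $(\R^2)^{\otimes n}$, and the patterns have at most $n-2\lfloor n/8\rfloor$ entries.

\smallskip
(2) Let $\tri_r$ be the space of skew-symmetric $n\times n$ matrices supported on $|i-j|=r$. A product of two of them is supported on $|i-j|\in\{0,2r\}$. Their commutator is skew-symmetric, and so has zero diagonal. Hence $[\tri_r,\tri_r]\subset\tri_{2r}$.

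In the tensor algebra, define $(A_0,B_0,C_0):=(e_1,e_2,e_3)$ and
\[
(A_{l+1},B_{l+1},C_{l+1}):=\big([B_l,C_l],\,[C_l,A_l],\,[A_l,B_l]\big).
\]
The tensor $A_l$ is homogeneous of degree $2^l$. It is non-zero, because the recursion fixes the standard basis of $\so(3)$. If $n=2^l$ and $M$ takes values in $\tri(n)=\tri_1$, then $\widetilde M(A_l)\in\tri_n=\{0\}$.
\end{proof}

\end{document}
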